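\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}

\title{Budget and Incentives from One Inequality:\\ A Short Proof of the Constrained Nash Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A price on a shared resource must keep depletion within budget while leaving each user little to gain by deviating. Tupayachi, Li, and Das certify both properties for the policy sequence generated by a projected price update. We prove their constrained Nash certificate, with the same hypotheses and constants, from a single telescoping sum. The sum is the classical regret inequality for projected gradient steps. It is affine in the comparison price: its slope gives the budget guarantee, and its intercept gives the estimate needed for incentives. Evaluating it at one further point improves the certificate for budgets below one half. We also give short proofs of their cooperative and sampled-cost guarantees, and halve the sampling term. The original Nash proof is already elementary, so the saving is modest and uses no new technique. An example shows that the original deviation tolerance is attained at budget one half.
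\end{abstract}

\section{Introduction}\label{sec:intro}

Harvesters of a common stock keep their own catch and share the loss it causes. A designer can respond by setting a depletion budget and charging a price that rises when the budget is exceeded. The agents solve an unconstrained game at each price, producing a sequence of joint policies. Two things must then be checked: that the sequence meets the budget on average, and that no agent gains much from another sequence that also meets it.

The main theorem of \citet{tld}, their Theorem~1, bounds both errors in terms of the observed prices. Its proof rests on two auxiliary results. A feasibility proposition telescopes the prices using $[x]_+\geq x$. An energy lemma telescopes their squares using $[x]_+^2\leq x^2$. We ask whether one analysis of the update can do both jobs.

It can, if the square is centered at an arbitrary \emph{comparison price} $z\geq0$. After telescoping, the terms in $z^2$ cancel and leave an inequality between two affine functions on a half-line. Comparing slopes and intercepts gives both estimates with their original constants. One more line bounds the gain from deviating. The complete proof, in Appendix~\ref{app:nash}, has four displays and invokes no other result.

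The same inequality supplies the cooperative reward bounds. For cooperative feasibility we add one pathwise recursion, which covers exact and sampled costs together. We thereby recover all four guarantees of \citet{tld}, and we keep their numbering for ease of comparison. Section~\ref{sec:sharp} examines how much room remains for simplification, and Appendix~\ref{app:relation} compares the two sets of proofs.

\subsection{Related work and position}

Lagrangian games for constrained Markov games were introduced by \citet{das}. The average-epoch solution concept, the price-dispersion term, and the four guarantees are due to \citet{tld}. Theirs is the only earlier proof of the Nash certificate that we know. We retain their idea of subtracting a constant reference price when estimating the deviator's cost. Benchmarks that meet a constraint only on average also cause difficulty in online learning \citep{mannor,braverman}.

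The inequality we use is the constant-step regret bound of \citet{zinkevich}, which we derive in full. Keeping the comparison multiplier free in order to control both reward and constraint violation is also established practice. The closest precedent is \citet{mahdavi}, who maximize over that multiplier in a regularized Lagrangian. In the present setting, keeping the terminal square makes the dependence affine, so there is nothing to maximize. The original proof instead parallels the virtual-queue analysis in \citet{neely}, which treats the queue and its square separately. Related primal-recovery bounds appear in \citet{nedic}.

Exponential moments under negative drift go back to \citet{hajek} and are standard for stochastic constraints \citep{yu}. Our sampled-cost proof uses this method, as the original does, but applies it to a recursion of the type studied by \citet{lindley}. The asymmetric loss in our refinement is the quantile loss of \citet{koenker}.

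\section{The Commons Model and Its Equilibrium Notion}\label{sec:model}

In the fishery of \citet{tld}, each episode starts with stock $K$ and ends with stock $B_H$. Agent $i$ selects a policy from a class $\mathcal P_i$. A profile $\pi\in\mathcal P=\prod_i\mathcal P_i$ gives it expected discounted catch $J_i(\pi)$ and causes expected depletion $C(\pi)=\E_\pi[1-B_H/K]$. The dynamics play no part in the proofs. We therefore allow arbitrary sets $\mathcal P_i$ and arbitrary functions
\[
 J_i:\mathcal P\to\mathbb R,\qquad C:\mathcal P\to[0,1].
\]
Fix a budget $\varepsilon\in[0,1]$ and set $G=\max\{\varepsilon,1-\varepsilon\}$, so that $|C-\varepsilon|\leq G$. For a horizon $M\geq1$, write $\av{x_k}=M^{-1}\sum_{k=0}^{M-1}x_k$. A sequence $\Pi_M=(\pi^0,\ldots,\pi^{M-1})$ has average depletion $\bar C_M=\av{C(\pi^k)}$.

\begin{definition}[Average-epoch constrained Nash profile; \citealp{tld}]\label{def:nash}
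The sequence $\Pi_M$ has \emph{feasibility tolerance} $\alpha$ if $\bar C_M\leq\varepsilon+\alpha$. It has \emph{deviation tolerance} $d$ if, for each agent $i$ and all $\tau^0,\ldots,\tau^{M-1}\in\mathcal P_i$,
\[
 \av{C(\tau^k,\pi^k_{-i})}\leq\varepsilon
 \quad\Longrightarrow\quad
 \av{J_i(\tau^k,\pi^k_{-i})-J_i(\pi^k)}\leq d.
\]
When both hold, it is an $(\alpha,d)$-average-epoch constrained Nash profile.
\end{definition}

The deviator may thus overspend in some epochs and save in others, while its opponents keep their policies.

For a team, put $J=\sum_iJ_i$ and $\bar J_M=\av{J(\pi^k)}$. Extend $J$ and $C$ linearly to finite mixtures $\mu$ of profiles, and let $J^\star=\sup\{J(\mu):C(\mu)\leq\varepsilon\}$. A sequence has the same average values as the uniform mixture of its members. Hence $J^\star$ is at least the value of every feasible sequence.

\section{Price Sequences and Their Guarantees}\label{sec:guarantees}

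Fix $\lambda_0\geq0$, a step size $\eta>0$, and an accuracy $\delta\geq0$. At epoch $k$, a \emph{game oracle} returns a $\delta$-Nash profile $\pi^k$ for the payoffs $J_i-\lambda_k(C-\varepsilon)$. That is, no agent can raise its payoff by more than $\delta$ by changing only its own policy. A \emph{team oracle} instead returns a profile that maximizes $J-\lambda_k(C-\varepsilon)$ to within $\delta$. A cost $\widehat C_k\in[0,1]$ is then recorded, and the price becomes
\begin{equation}\label{eq:update}
 \lambda_{k+1}=[\lambda_k+\eta(\widehat C_k-\varepsilon)]_+,
 \qquad [x]_+=\max\{x,0\}.
\end{equation}
Costs are \emph{exact} if $\widehat C_k=C(\pi^k)$. They are \emph{unbiased} if $\E[\widehat C_k\mid\mathcal F_k]=C(\pi^k)$ for a filtration in which $\pi^k,\lambda_k$ are $\mathcal F_k$-measurable and $\widehat C_k$ is $\mathcal F_{k+1}$-measurable. Throughout,
\[
 \kappa_M=\frac{\eta G^2}{2}+\frac{\lambda_0^2}{2\eta M}.
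\]

\begin{proposition}[Feasibility]\label{prop:feas}
Every run of~\eqref{eq:update} satisfies $\av{\widehat C_k}-\varepsilon\leq(\lambda_M-\lambda_0)/(\eta M)$. In particular, $\lambda_M=o(M)$ gives $\limsup_M\av{\widehat C_k}\leq\varepsilon$. If costs are unbiased and $\lambda_M=o(M)$ almost surely, then $\limsup_M\bar C_M\leq\varepsilon$ almost surely.
\end{proposition}
\noindent See Appendix~\ref{app:feas} for the proof.

The proposition reduces feasibility to control of the price. For a team, a profile that lies strictly within budget provides this control.

\begin{proposition}[Team feasibility and reward]\label{prop:team}
Assume that $\sup J-\inf J\leq R$ and that $C(\pi^\dagger)\leq\varepsilon-\sigma$ for some $\pi^\dagger\in\mathcal P$ and $\sigma>0$. Let $B=\max\{\lambda_0,(R+\delta)/\sigma+\eta G\}$. With a team oracle and exact costs, all prices lie in $[0,B]$, and for each $M\geq1$,
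\[
 \bar C_M\leq\varepsilon+\frac{B-\lambda_0}{\eta M},
 \qquad \bar J_M\geq J^\star-\delta-\kappa_M.
\]
\end{proposition}
\noindent See Appendix~\ref{app:team} for the proof. Theorem~\ref{thm:sampled} in Appendix~\ref{app:sampled} is the version for unbiased costs.

The main theorem concerns self-interested agents. It assumes no strictly feasible profile, and our proof uses neither proposition.

\begin{theorem}[Constrained Nash certificate; \citealp{tld}]\label{thm:nash}
With a game oracle and exact costs, $\Pi_M$ is an $(\alpha_M,\delta_M)$-average-epoch constrained Nash profile, where
\[
 \alpha_M=\left[\frac{\lambda_M-\lambda_0}{\eta M}\right]_+,\qquad
 \delta_M=\delta+\frac{\eta G^2}{2}+\frac{\lambda_0^2}{2\eta M}+G\Delta_M,\qquad
 \Delta_M=\inf_{\ell\geq0}\av{|\lambda_k-\ell|}.
\]
\end{theorem}
\noindent See Appendix~\ref{app:nash} for the proof.

The proof reads one inequality at the two ends of the half-line $z\geq0$. An interior point gives more when the budget is small.

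\begin{corollary}[Small budgets]\label{cor:small}
Let $\varepsilon\leq1/2$, $z_0=\eta(1/2-\varepsilon)$, and $\varphi(x)=\max\{(1-\varepsilon)x,-\varepsilon x\}$. Theorem~\ref{thm:nash} holds with $\delta_M$ replaced by
\[
 \delta_M'=\delta+\frac{\eta\varepsilon(1-\varepsilon)}2
 +\frac{(\lambda_0-z_0)^2}{2\eta M}
 +\inf_{\ell\geq0}\av{\varphi(\lambda_k-\ell)},
\]
and $\delta_M'\leq\delta_M$.
\end{corollary}
\noindent See Appendix~\ref{app:small} for the proof.

At $\varepsilon=0.01$, the tightest budget studied by \citet{tld}, the step-size term is $99$ times smaller than $\eta G^2/2$. The choice $\ell=\max_{k<M}\lambda_k$ also bounds the dispersion term by $\varepsilon\max_{k<M}\lambda_k$.

\section{Sharpness}\label{sec:sharp}

One might hope to shorten the proof further by using cruder estimates. For general $J_i$ and $C$, the constants leave no room for this.

\subsection{The certificate is attained at budget one half}

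\begin{proposition}[Equality cases]\label{prop:sharp}
Let $\varepsilon=1/2$.
\begin{enumerate}
\item[(a)] Let $M$ be even, and let $\lambda_0,\ldots,\lambda_M$ be any nonnegative sequence with increments $\pm\eta/2$ and $\lambda_M=0$. There are a finite two-player game and a game oracle that generate these prices from exact costs, and in which a feasible deviation gains exactly $\delta_M$.
\item[(b)] Suppose that $V:[0,\infty)\to\mathbb R$ satisfies
\[
 -\lambda g\leq V(\lambda)-V([\lambda+\eta g]_+)+\eta G^2/2
 \qquad(\lambda\geq0,\ |g|\leq1/2).
\]
Then $V(\lambda)-\lambda^2/(2\eta)$ is periodic with period $\eta/2$.
\end{enumerate}
\end{proposition}
\noindent See Appendix~\ref{app:sharp} for the proof.

By (a), none of the numerical coefficients in $\delta_M$ can be lowered uniformly over budgets and games. By (b), any potential of the price that gives the stated step-size term epoch by epoch equals $\lambda^2/(2\eta)$ up to a periodic function.

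\subsection{Scope and limits of the simplification}

For Theorem~\ref{thm:nash}, we replace two analyses of the update by one. We do not eliminate the squared price or the reference price, so the proof is a more economical argument built on the same ideas. Proposition~\ref{prop:sharp} explains why the square is hard to avoid. It does not exclude a shorter proof of a different kind. Its example is an abstract game, and we make no sharpness claim for the fishery. As in the original theorem, nothing here forces $\alpha_M$ or $\Delta_M$ to vanish.

\section{Conclusion}

The two price estimates behind the constrained Nash certificate are the slope and intercept of one regret inequality. Deriving them together gives a proof with a single telescoping sum and a better tolerance at small budgets. With one recursion for the price, the same inequality yields the cooperative guarantees for both exact and sampled costs.

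\paragraph{Reproducibility statement.} No computation is used. Appendix~\ref{app:proofs} proves the results, and Appendix~\ref{app:tools} records the probability facts needed for sampled costs.

\paragraph{AI-use statement.} The arguments and text of this paper were produced by an AI assistant.

\appendix

\section{Relation to the original proofs}\label{app:relation}

The Nash proof of \citet{tld} calls their Proposition~1 for feasibility and their Lemma~1 for the price-weighted excess. Each uses its own property of the projection and its own telescoping sum. The proof below uses one property and one sum, and obtains both estimates in~\eqref{eq:two}. Its last line is their reference-price estimate.

Their cooperative analysis controls the price twice. Exact costs are handled by a three-case induction. Sampled costs are handled by a conditional drift calculation on an event where the projection is first shown to be inactive. The recursion~\eqref{eq:max} serves both purposes. It holds on every sample path, so no expectation has to be split over events.

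Their almost-sure conclusions pass through tail bounds and two Borel--Cantelli arguments. We obtain them directly from exponential moments. For the finite-horizon bound, one application of Markov's inequality replaces two tail estimates and a union bound. The factor of two gained in the sampling term comes from applying Hoeffding's lemma to $\widehat C_k$, whose range has length one.

\section{Complete proofs}\label{app:proofs}

Throughout, $g_k=C(\pi^k)-\varepsilon$.

\subsection{Proof of Theorem~\ref{thm:nash}}\label{app:nash}

\begin{proof}
Let $z\geq0$. Replacing a negative number by zero moves it closer to $z$, so
\[
 (\lambda_{k+1}-z)^2\leq(\lambda_k+\eta g_k-z)^2
 =(\lambda_k-z)^2-2\eta(z-\lambda_k)g_k+\eta^2g_k^2.
\]
Sum over $k<M$ and divide by $2\eta M$:
\begin{equation}\label{eq:one}
 z\av{g_k}-\av{\lambda_kg_k}
 \leq\frac{(\lambda_0-z)^2-(\lambda_M-z)^2}{2\eta M}+\frac\eta2\av{g_k^2}.
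\end{equation}
Both sides are affine in $z$. Compare their slopes (divide by $z$ and let $z\to\infty$) and their values at $z=0$:
\begin{equation}\label{eq:two}
 \av{g_k}\leq\frac{\lambda_M-\lambda_0}{\eta M},
 \qquad -\av{\lambda_kg_k}\leq\kappa_M.
\end{equation}
The first inequality gives feasibility tolerance $\alpha_M$.

Let agent $i$ deviate to $(\tau^k)$, with excesses $g_k'=C(\tau^k,\pi^k_{-i})-\varepsilon$ satisfying $\av{g_k'}\leq0$. For every $\ell\geq0$,
\begin{align*}
 \av{J_i(\tau^k,\pi^k_{-i})-J_i(\pi^k)}
 &\leq\delta-\av{\lambda_kg_k}+\av{\lambda_kg_k'}
 &&\text{by the $\delta$-Nash property}\\
 &\leq\delta+\kappa_M+\av{(\lambda_k-\ell)g_k'}
 &&\text{by~\eqref{eq:two} and }\ell\av{g_k'}\leq0\\
 &\leq\delta+\kappa_M+G\av{|\lambda_k-\ell|}
 &&\text{since }|g_k'|\leq G.
\end{align*}
The infimum of the last expression over $\ell\geq0$ is $\delta_M$.
\end{proof}

This completes the proof of the main theorem. The derivation of~\eqref{eq:two} used only the update and $|g_k|\leq G$. For arbitrary recorded costs, \eqref{eq:two} therefore holds with $\widehat C_k-\varepsilon$ in place of $g_k$.

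\subsection{Proof of Corollary~\ref{cor:small}}\label{app:small}

\begin{proof}
We use the familiar variance estimate for a bounded quantity:
\[
 \varepsilon(1-\varepsilon)+(1-2\varepsilon)g_k-g_k^2=C(\pi^k)\bigl(1-C(\pi^k)\bigr)\geq0.
\]
It says that $\eta g_k^2/2-z_0g_k\leq\eta\varepsilon(1-\varepsilon)/2$. Taking $z=z_0$ in~\eqref{eq:one} gives
\[
 -\av{\lambda_kg_k}\leq\kappa_M':=\frac{\eta\varepsilon(1-\varepsilon)}2+\frac{(\lambda_0-z_0)^2}{2\eta M}.
\]
Also $xg_k'\leq\varphi(x)$ for all real $x$, because $g_k'\in[-\varepsilon,1-\varepsilon]$. Using these two bounds in the last display of Appendix~\ref{app:nash} gives the tolerance $\delta_M'$.

To compare tolerances, note that $\varphi(x)\leq G|x|$ and $(\lambda_0-z_0)^2\leq\lambda_0^2+Mz_0^2$. Hence
\[
 \kappa_M'-\frac{\lambda_0^2}{2\eta M}
 \leq\frac\eta2\Bigl[\varepsilon(1-\varepsilon)+\bigl(\tfrac12-\varepsilon\bigr)^2\Bigr]
 =\frac\eta8\leq\frac{\eta G^2}2.\qedhere
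\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:feas}}\label{app:feas}

From now on, $\xi_k=\widehat C_k-C(\pi^k)$ and $S_M=\sum_{k<M}\xi_k$.

\begin{proof}
The pathwise bound is the first inequality in~\eqref{eq:two} for the recorded costs. Equivalently,
\begin{equation}\label{eq:feas}
 \bar C_M-\varepsilon\leq\frac{\lambda_M-\lambda_0}{\eta M}-\frac{S_M}M.
\end{equation}
For unbiased costs, Lemma~\ref{lem:hoeffding} and successive conditioning give, for all real $t$,
\begin{equation}\label{eq:mgf}
 \E[e^{t\xi_k}\mid\mathcal F_k]\leq e^{t^2/8},\qquad \E e^{tS_M}\leq e^{Mt^2/8}.
\end{equation}
Lemma~\ref{lem:growth} thus applies to $X_M=-S_M/\sqrt M$. Almost surely, $-S_M/M\leq2\log M/\sqrt M$ for all large $M$. Substituting in~\eqref{eq:feas} proves the last assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:team}}\label{app:team}

\begin{proof}
We allow arbitrary recorded costs until the last step. Comparing $\pi^k$ with $\pi^\dagger$ in the oracle condition gives $\lambda_k(g_k+\sigma)\leq R+\delta$. It follows that, for $0\leq s<\sigma$,
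\begin{equation}\label{eq:max}
 \lambda_{k+1}\leq\max\{b_s,\ \lambda_k+\eta(\xi_k-s)\},
 \qquad b_s=\frac{R+\delta}{\sigma-s}+\eta G.
\end{equation}
Indeed, if $g_k>-s$, then $\lambda_k\leq(R+\delta)/(\sigma-s)$ and so $\lambda_{k+1}\leq b_s$. Otherwise $\lambda_{k+1}\leq[\lambda_k+\eta(\xi_k-s)]_+$, and $b_s\geq0$.

Averaging the oracle condition over a feasible mixture $\mu$ gives $J(\pi^k)-\lambda_kg_k\geq J(\mu)-\delta$. Take the supremum over $\mu$, average over $k$, and apply~\eqref{eq:two} to $\widehat C_k-\varepsilon=g_k+\xi_k$:
\begin{equation}\label{eq:reward}
 \bar J_M\geq J^\star-\delta-\kappa_M-\av{\lambda_k\xi_k}.
\end{equation}

For exact costs, $\xi_k=0$. Then~\eqref{eq:max} with $s=0$ gives $\lambda_k\leq\max\{\lambda_0,b_0\}=B$, and the other two claims follow from~\eqref{eq:feas} and~\eqref{eq:reward}.
\end{proof}

\subsection{The team guarantee with sampled costs}\label{app:sampled}

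The next statement is Theorem~2 of \citet{tld}, with its square-root term divided by two.

\begin{theorem}[Team oracle with unbiased costs]\label{thm:sampled}
Assume the hypotheses of Proposition~\ref{prop:team} almost surely, with unbiased costs in place of exact costs and with $\lambda_0$ deterministic. Set
\begin{gather*}
 D=\max\Bigl\{\frac{2(R+\delta)}\sigma,\eta G\Bigr\},\qquad
 \theta=\frac\sigma{2\eta G^2},\qquad \rho=e^{-\sigma^2/(8G^2)},\\
 A=e^{\theta\lambda_0}+\frac{e^{\theta(D+\eta G)}}{1-\rho}.
\end{gather*}
Then $\E e^{\theta\lambda_k}\leq A$ for all $k$. Almost surely, $\lambda_M=O(\log M)$ and both $\av{\widehat C_k}$ and $\bar C_M$ have limit superior at most $\varepsilon$. For each $M\geq1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
 \bar C_M-\varepsilon\leq\frac{\theta^{-1}\log(2A/\beta)-\lambda_0}{\eta M}+\sqrt{\frac{\log(2/\beta)}{2M}}.
\]
Finally, $\E\bar J_M\geq J^\star-\delta-\kappa_M$.
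\end{theorem}

\begin{proof}
Take $s=\sigma/2$ in~\eqref{eq:max}, so that $b_s\leq D+\eta G$. Exponentiate, bound the maximum by the sum, and apply~\eqref{eq:mgf}:
\[
 \E e^{\theta\lambda_{k+1}}
 \leq e^{\theta(D+\eta G)}+e^{\theta^2\eta^2/8-\theta\eta\sigma/2}\,\E e^{\theta\lambda_k}
 \leq(1-\rho)A+\rho\,\E e^{\theta\lambda_k}.
\]
Here $\theta^2\eta^2/8-\theta\eta\sigma/2=\sigma^2/(32G^4)-\sigma^2/(4G^2)\leq\log\rho$, because $G\geq1/2$. Since $e^{\theta\lambda_0}\leq A$, induction gives the moment bound. Lemma~\ref{lem:growth} with $X_M=\theta\lambda_M$ gives logarithmic growth, and Proposition~\ref{prop:feas} gives both limits superior.

Put $u=\log(2/\beta)$ and $t=\sqrt{8u/M}$. The variable
\[
 A^{-1}e^{\theta\lambda_M}+e^{-tS_M-Mt^2/8}
\]
has mean at most $2$. By Markov's inequality, it is at most $e^u$ with probability at least $1-\beta$. On that event each summand is at most $e^u$, so $\theta\lambda_M\leq\log(2A/\beta)$ and $-S_M\leq u/t+Mt/8=\sqrt{uM/2}$. Substituting in~\eqref{eq:feas} gives the finite-horizon bound.

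Each $\lambda_k$ is $\mathcal F_k$-measurable and lies in $[0,\lambda_0+k\eta G]$, so $\E[\lambda_k\xi_k]=0$. The reward bound is the expectation of~\eqref{eq:reward}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
(a) Player 1 chooses $(a,c)\in\{0,1\}^2$ and player 2 chooses $p\in\{\lambda_0,\ldots,\lambda_{M-1}\}$. Let
\[
 C=c,\qquad J_1=\delta a+pc,\qquad J_2=0.
\]
At epoch $k$, the oracle selects $a=0$ and $p=\lambda_k$. It selects $c=1$ if $\lambda_{k+1}>\lambda_k$ and $c=0$ otherwise. Against $p=\lambda_k$, player 1's priced payoff is $\delta a+\lambda_k/2$. Player 2's priced payoff does not depend on $p$. The profile is therefore $\delta$-Nash, and $g_k=\pm1/2$ generates the prescribed prices.

Since $\lambda_{k+1}^2=\lambda_k^2+2\eta\lambda_kg_k+\eta^2/4$ and $\lambda_M=0$, we have $-\av{\lambda_kg_k}=\kappa_M$. Let player 1 deviate to $a=1$, with $c=1$ in the $M/2$ epochs of highest price (ties broken arbitrarily) and $c=0$ elsewhere. Then $\av{g_k'}=0$. For a median $\ell$ of $\lambda_0,\ldots,\lambda_{M-1}$, we have $(\lambda_k-\ell)g_k'=|\lambda_k-\ell|/2$ for every $k$. The gain is
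\[
 \delta+\av{\lambda_k(g_k'-g_k)}=\delta+\kappa_M+\tfrac12\av{|\lambda_k-\ell|}\geq\delta_M.
\]
Theorem~\ref{thm:nash} gives the reverse inequality.

(b) Apply the hypothesis to the pairs $(\lambda,1/2)$ and $(\lambda+\eta/2,-1/2)$. They bound $V(\lambda+\eta/2)-V(\lambda)$ above and below, respectively, by $\lambda/2+\eta/8$. This is also the increment of $\lambda^2/(2\eta)$ over the same interval.
\end{proof}

\section{Probability tools}\label{app:tools}

These two standard facts are used only for sampled costs. The first is Hoeffding's lemma \citep[Lemma~2.2]{blm}, applied to a conditional distribution. The second uses the usual argument for the first Borel--Cantelli lemma.

\begin{lemma}[Hoeffding]\label{lem:hoeffding}
If $X$ takes values in $[0,1]$, $\mathcal G$ is a sub-$\sigma$-algebra, and $t\in\mathbb R$, then $\E[e^{t(X-\E[X\mid\mathcal G])}\mid\mathcal G]\leq e^{t^2/8}$ almost surely.
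\end{lemma}

\begin{lemma}[Logarithmic growth]\label{lem:growth}
If $\sup_M\E e^{X_M}<\infty$, then almost surely $X_M\leq2\log M$ for all large $M$.
\end{lemma}
\begin{proof}
The nonnegative series $\sum_{M\geq1}M^{-2}e^{X_M}$ has finite expectation. It converges almost surely, so its terms are eventually at most one.
\end{proof}

\end{document}
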